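# From Hyperbolic Bounds to Almost Full Utilization: Fixed-Priority Splitting of Implicit-Deadline Sporadic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utilization-based tests for fixed-priority scheduling of general task sets give up a constant fraction of a multiprocessor. Even when tasks may be split across processors, the best general guarantee has been the Liu and Layland bound of 69.3%. We show that this fraction can be made to vanish. Every set of implicit-deadline sporadic tasks with individual utilizations at most 1 and total utilization at most $M-O(\log M\log\log M)$ can be scheduled on $M$ identical processors by fixed-priority task splitting. At most $M-1$ cuts are made, every piece has a fixed priority and a fixed release offset, and no job visits a processor twice. For small platforms we give a family of hyperbolic bounds, which yields the utilization bound $M-\sqrt{2M\ln 2}$. For harmonic periods the bound is exactly $M$. We also prove that the additive loss cannot be constant. Every static splitting in which a job visits each processor at most once loses $\Omega(\log\log M)$ processors in the worst case, whatever run-time scheduler it uses.

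## 1 Introduction

Real-time systems are moving to platforms with more and more processors, while fixed-priority scheduling remains the policy that their operating systems support best. Designers of such systems rely on utilization-based tests, which state how much load a platform is guaranteed to carry.

On one processor, the usual starting point is time-demand analysis (TDA) [2]. A constrained-deadline sporadic task with execution time $C_k$ and relative deadline $D_k$ is schedulable if

$$
C_k+\sum_{\tau_i\in hp(\tau_k)}\left\lceil \frac{t}{T_i}\right\rceil C_i\le t\qquad\text{for some } 0<t\le D_k. \tag{1}
$$

Here $hp(\tau_k)$ is the set of higher-priority tasks, and $T_i$ is the period of $\tau_i$. The $\mathbf{k^2U}$ framework of Chen, Huang and Liu [4] evaluates conditions of this kind at $k$ points and turns them into hyperbolic bounds. It recovers the classical uniprocessor bounds [1, 3] and extends to global rate-monotonic (RM) scheduling. Its multiprocessor tests leave a constant fraction of the platform unused.

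This paper asks how much capacity fixed priorities must really cost on $M$ processors. Without task splitting, no partitioned or global fixed-priority algorithm has a utilization bound above $(M+1)/2$ [5]. We show that $M-1$ cuts reduce the cost to a polylogarithmic number of processors. The main idea is to choose the assignment so that *one* test point in (1) for each piece wastes almost nothing. The $k$-point condition of $\mathbf{k^2U}$ then takes a new role: its points select among candidate assignments.

**Related Work.** Partitioned fixed-priority scheduling attains 50% [6]. Fixed-priority task splitting, also called semi-partitioned scheduling, was studied by Kato and Yamasaki [7] and by Lakshmanan et al. [8], who reached 65%. Guan et al. [9] reached $Mn(2^{1/n}-1)$ for $n$ tasks, which tends to $M\ln2$. To our knowledge, this is the best previous bound for unrestricted task sets.

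Higher bounds have needed restrictions. The parametric bounds of Guan et al. [10] reach 100% for harmonic periods when every task utilization is below about 41%, and are capped at about 81.8% otherwise. Kandhalu et al. [11] approach 100% on many cores when task utilizations are below 50%. For splitting under earliest-deadline-first (EDF) scheduling [12], the guarantee of Santos-Jr. et al. [13] is about 75%.

Full utilization can be approached or reached with stronger mechanisms, such as time slots [14] and run-time server hierarchies [15]. These let a job return to a processor repeatedly. Brandenburg and Gül [16] found experimentally that EDF-based splitting, combined with heuristics that include period transformation, comes close to full utilization.

We borrow several ideas. Grouping periods by the fractional part of their logarithm is due to Burchard et al. [17]. Trying each task as the base of a harmonic rounding appears in Han and Tyan [18]. Wrap-around filling is McNaughton's rule [19]. Running a migrating task in the spare capacity of several processors appears in different forms in [7, 13, 14, 15].

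**Contributions.** Items 1–4 concern independent, preemptive, implicit-deadline sporadic tasks, each of utilization at most 1, on $M$ identical processors. Their total utilization is $U$.

1. Fixed-priority splitting schedules every task set with $U\le M-O(\log M\log\log M)$, and the splitting is found in polynomial time (Theorem 3). This is the main result.
2. A family of hyperbolic bounds contains the bound of [9] and gives $U\le M-\sqrt{2M\ln2}$ (Theorem 2). It guarantees 78.4% on 16 processors and 93.1% on 256.
3. The utilization bound is $M$ for harmonic periods. It is at least $M-\ln(T_{\max}/T_{\min})$ in terms of the period range, and at least $M-2$ if no task utilization exceeds $1/8$ (Theorem 1).
4. For all large $M$, some task set with $U\le M-\frac1{25}\ln\ln M$ defeats every static splitting in which a job visits each processor at most once. This holds for every run-time scheduler, including EDF (Theorem 4).
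5. Consider implicit-deadline directed-acyclic-graph (DAG) tasks whose critical paths are at most a fraction $\gamma<1$ of their periods. Dedicated processors and fixed-priority servers achieve the asymptotically optimal bound $(1-\gamma)(M-o(M))$ (Corollary 2).

The constants in the main theorem are large, so items 2 and 3 are the ones to use on present platforms. The priorities we construct need not be rate-monotonic. We do not close the gap between items 1 and 4.

## 2 Task and Scheduling Models

A sporadic task $\tau_i$ releases jobs at least $T_i$ time units apart. Each job is sequential, needs at most $C_i$ units of execution, and must finish within $T_i$ of its release. The utilization $U_i=C_i/T_i$ lies in $(0,1]$, and $U(\tau)$ is the total utilization of a task set $\tau$. Periods are *harmonic* if, of any two, one is an integer multiple of the other. Processors have unit speed. Preemption and migration have no overhead.

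**Definition 1.** A *splitting* divides each task $\tau_i$ into an ordered list of *pieces*, with positive budgets that sum to $C_i$. Each piece is bound to a processor, and the pieces of a task are bound to distinct processors. Every job executes the pieces of its task in order. A task with $k$ pieces has $k-1$ *cuts*. A piece of $\tau_i$ with budget $c$ has period $T_i$ and *share* $c/T_i$.

A *fixed-priority splitting* also gives each piece a priority on its processor and a *local deadline*. A piece becomes ready at the release time of its job plus the sum of the local deadlines of the preceding pieces. Each processor preemptively runs its highest-priority ready piece. Thus each processor is an ordinary fixed-priority uniprocessor.

## 3 Analysis Flow

All our constructions are checked by the same test.

**Definition 2.** A *packing* of $\tau$ on $m$ processors is a fixed-priority splitting with at most $m-1$ cuts that has two properties:

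- The local deadlines of each task $\tau_i$ sum to at most $T_i$.
- Each piece, with budget $c$ and local deadline $d$, satisfies

$$
c+\sum_{(c',T')}\left\lceil \frac{d}{T'}\right\rceil c'\le d, \tag{2}
$$

where the sum runs over the budgets and periods of the higher-priority pieces on its processor.

The *loss* of the packing is $m-U(\tau)$. The empty set uses no processors and has loss 0.

**Lemma 1.** *In a packing, every job meets its deadline.*

**Proof.** The ready times of a piece of $\tau_i$ are at least $T_i$ apart, and its local deadline is at most $T_i$. Treat the pieces as independent constrained-deadline sporadic tasks. Condition (2) is (1) at $t=d$, so all local deadlines are met. Hence each piece finishes by the time its successor becomes ready, and the last piece finishes within $T_i$ of the job's release. ∎

Packings of disjoint task sets on disjoint processors combine into a packing, and their losses add. We therefore divide a task set into a few classes and bound the loss of each class.

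## 4 Packing Framework

This section gives three packing lemmas. The first accepts any utilizations, and its loss depends on the periods. The other two accept any periods and restrict the utilizations. We start with an example of the first.

**Example 1.** Take five tasks of utilization $3/5$ with harmonic periods $T_1\ge\dots\ge T_5$. Tasks $\tau_1$ and $\tau_2$ each open a processor, leaving spare capacities $2/5$ and $2/5$. Task $\tau_3$ takes shares $2/5$ and $1/5$ of these. Task $\tau_4$ does not fit into the remaining $1/5$, so it opens a third processor. Task $\tau_5$ takes the last shares, $1/5$ and $2/5$.

Later tasks get higher priority. The total spare capacity stays below 1 throughout, and this is what lets a split task run its pieces one after another in time.

For periods $T$ and $P$, define

$$
\kappa(T,P)=\left\lceil \frac TP\right\rceil\frac PT\ \ge 1 .
$$

Since $\lceil xy\rceil\le\lceil x\rceil\lceil y\rceil$ for $x,y>0$, we have

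$$
\kappa(T,P)\le\kappa(T,T')\,\kappa(T',P). \tag{3}
$$

**Lemma 2.** *For any order $\tau_1,\dots,\tau_n$ of the tasks, there is a packing with loss less than*

$$
1+\sum_{i=1}^{n-1}\ln\kappa(T_i,T_{i+1}).
$$

**Proof.** Write $\kappa_i=\kappa(T_i,T_{i+1})$. Each open processor $p$ has a *spare* $z_p\ge0$. Let $Z=\sum_p z_p$, which is initially 0. For $i=1,\dots,n$, do the following.

1. If $U_i>Z$, open a new processor $p$, put all of $\tau_i$ on it, and set $z_p=1-U_i$. Otherwise, subtract shares summing to $U_i$ from the spares, exhausting each spare before using the next.
2. Let $x_{i,p}$ be the share of $\tau_i$ on $p$, and let $z_{i,p}$ be the spare that now remains on $p$. Give each new piece a priority above all earlier pieces, and the local deadline $(x_{i,p}+z_{i,p})T_i$.
3. If $i<n$, divide all spares by $\kappa_i$.

We always have $Z<1$, because $Z$ grows only when $U_i>Z$, and it then becomes $Z+1-U_i$. A task that opens a processor has local deadline $T_i$. The local deadlines of any other task sum to at most $T_i$ times the value of $Z$ before its placement. So the first property of Definition 2 holds.

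For each processor $p$ that is open once $\tau_i$ is placed, we claim that

$$
\sum_{j>i}\kappa(T_i,T_j)\,x_{j,p}\le z_{i,p}. \tag{4}
$$

This is trivial for $i=n$. For $i<n$, inequality (3) and downward induction bound the left side by $\kappa_i(x_{i+1,p}+z_{i+1,p})=z_{i,p}$.

The piece of $\tau_i$ on $p$ has $d\le T_i$. So the left side of (2) is at most

$$
x_{i,p}T_i+\sum_{j>i}\left\lceil \frac{T_i}{T_j}\right\rceil x_{j,p}T_j\le(x_{i,p}+z_{i,p})T_i=d .
$$

Charge each cut to the processor of the piece before it. That processor's spare is exhausted, so it is charged only once. The processor holding the final piece of the last split task is never charged. Hence $m$ open processors carry at most $m-1$ cuts.

Finally, $m-U(\tau)$ equals the final value of $Z$ plus the spare removed by the divisions. The $i$-th division removes at most $1-1/\kappa_i\le\ln\kappa_i$. ∎

**Lemma 3.** *If $U_i\le1/8$ for every task, there is a packing with loss less than 3.*

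**Proof.** Write $T_i=P_i2^{e_i}$ with $P_i\in[1,2)$ and an integer *exponent* $e_i$. A piece of $\tau_i$ with budget $c$ has *size* $c/2^{e_i}$. A whole task has size $U_iP_i<1/4$.

**[Step 1: construction.]** Tasks are read into a buffer in non-increasing order of $P_i$, starting with one task. Let $b$ denote the value $P_i$ of the task read most recently. At most one unplaced remainder of a task exists at any time, and we call it the *carry*. Repeat the following round until everything is placed.

1. While unread tasks exist and the buffer and carry have total size less than $2b$, read a task.
2. Open a processor with size capacity $b$. Put the carry on it, if there is one.
3. Move buffered tasks to the processor, largest exponent first, until the moved tasks have total size at least $b-1/2$ or the buffer is empty. These tasks form the *base*.
4. Move buffered tasks to the processor, smallest exponent first, until it is full or the buffer is empty. If a task does not fit, cut it to fill the processor exactly. Its remainder becomes the carry.

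The base has size less than $b-1/4$, so it fits together with the carry. Every processor except the last is filled exactly, and each of these causes at most one cut.

On each processor, a smaller exponent means a higher priority. Ties favor pieces of split tasks. Consider a piece with exponent $e$, and let $W$ be the total size of that piece and all pieces above it. Its local deadline is $d=W2^e$.

**[Step 2: deadlines.]** On a processor of capacity $b$, we have $W\le b$, and every task on it has $P_i\ge b$. A higher-priority piece with exponent $e'\le e$ therefore has $\lceil d/T'\rceil\le2^{e-e'}$, which gives (2). An unsplit task has $d\le b2^e\le T_i$.

For a split task with exponent $e$, it suffices to show that $W\le1/2$ on both of its processors. On the first, the base has size at least $b-1/2$ and has only exponents at least $e$. So the base has lower priority, and $W\le1/2$. For the second processor, consider the round in which the task was cut.

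- Suppose the total size after reading was at least $2b$. Then that round leaves buffered tasks of total size more than $b-1/4$, all with exponents at least $e$. The next capacity $b'$ is at most $b$. So the next base has size at least $b'-1/2$ and has only exponents at least $e$. Again $W\le1/2$.
- Otherwise, no unread tasks remain, and everything left fits on the next processor without a cut. The carry has the highest priority there, so $W<1/4$.

**[Step 3: loss.]** A piece of $\tau_i$ with size $w$ has share $w/P_i$. On a full processor $p$ of capacity $b_p$, the values $w/b_p$ sum to 1. Thus

$$
m-1\le U(\tau)+\sum_{\text{pieces}}w\left(\frac1{b_p}-\frac1{P_i}\right).
$$

Expand each term over the decreases of $b$ between the reading of the task and the placement of the piece. When $b$ drops from $b'$ to $b''$, the size read earlier and still unplaced is less than $2b'$. This drop contributes at most $2b'(1/b''-1/b')\le2(b'-b'')$. The total decrease of $b$ is less than 1, so the sum is less than 2. ∎

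The remaining case is that of large tasks whose periods span a wide range. The next lemma arranges that most tasks share processors only with tasks of very different periods. The exceptions lie in a constant number of short period ranges, where Lemma 2 applies.

**Lemma 4.** *Let $1/8\le a<1$ and $\Lambda\ge2$. Suppose that there are at most $\Lambda$ tasks, and that each satisfies*

$$
a<U_i\le\min\left\{1-2(1-\sqrt a)^2,\ 1-1/\Lambda\right\}.
$$

*Then there is a packing with loss less than $20+16\ln\Lambda$.*

**Proof.** Call $\lfloor\log_\Lambda T_i\rfloor$ the *window* of $\tau_i$. We pack the even and the odd windows separately, each with loss less than $10+8\ln\Lambda$. Fix one parity. Periods in different windows then differ by a factor of more than $\Lambda$.

Index the tasks $1,\dots,n$ by non-decreasing period. Let $\omega(i)$ be the last index in the window of task $i$, with $\omega(0)=0$ and $\omega(n+1)=n$. The *room* of task $i$ is $1-1/\Lambda-U_i\ge0$.

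**[Step 1: hosts and guests.]** Integers

$$
0=s_0\le f_1\le s_1\le\dots\le f_8\le s_8\le n
$$

divide the indices into *guest groups* $G_r=(s_{r-1},f_r]$, *separators* $X_r=(f_r,s_r]$ for $r=1,\dots,8$, and *hosts* $H=(s_8,n]$. Let $\sigma$ be the total room of the hosts minus the total utilization of the guests. We maintain three conditions:

- (a) $\omega(f_r)\le s_r\le\omega(f_r+1)$ for every $r$;
- (b) $|G_1|\ge\dots\ge|G_8|\ge|G_1|-1$;
- (c) $\sigma\ge0$.

They hold when all $f_r$ and $s_r$ are 0. As long as $\sigma\ge1$, there is a host, so $s_8<n$, and we make one of two moves.

- If $s_r<\omega(f_r+1)$ for some $r$, take the largest such $r$. Increase $s_r$ by one. If $r<8$, also increase $f_{r+1}$ by one.
- Otherwise, take the first guest group $G_r$ of minimum size and increase $f_r$ by one.

Whenever some $f_j$ is increased, we have $s_j=\omega(f_j+1)\ge f_j+1$ beforehand. So the order of the indices and condition (a) are preserved. The first move keeps all guest group sizes, and the second preserves (b) by the choice of $r$.

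Each move removes one host, replaces at most one guest, or adds one guest. It therefore lowers $\sigma$ by at most 1 and preserves (c). Each move also increases the sum of the sixteen indices. After at most $16n$ moves we have $0\le\sigma<1$.

By the left inequality in (a), tasks from different sets among $G_1,\dots,G_8,H$ lie in different windows. By the right inequality, each separator lies within one window.

**[Step 2: assignment.]** Give each host its own processor. List the guests by taking one from each of $G_1,\dots,G_8$ in turn. By (b), this cyclic pattern continues to the end of the list.

Fill the rooms of the hosts one after another with shares of the listed guests, and cut a guest whenever a room runs out. By (c), all guests fit. Each cut occurs at a different boundary between rooms.

A room is smaller than $7/8$ and a guest is larger than $1/8$. So a room meets at most eight guests. These are consecutive in the list and hence belong to different groups. It follows that any two periods on a processor differ by a factor of more than $\Lambda$, and that the host has the longest period. Use RM priorities on each processor.

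**[Step 3: deadlines.]** Consider a piece with period $T$ and share $x$, and let $y$ be the total share above it. Give it the local deadline $\theta T$, where

$$
\theta=\frac{x+y/\Lambda}{1-y}.
$$

All higher-priority periods are at most $T/\Lambda$. Using $\lceil z\rceil\le z+1$, the left side of (2) is at most $T(x+y\theta+y/\Lambda)=\theta T$. So (2) holds.

For a host, $x+y\le1-1/\Lambda$, and hence $\theta\le1$.

For a guest piece on a host of utilization $u$, we have $x+1/\Lambda\le1-u-y$. Therefore

$$
\theta-x=\frac{y(x+1/\Lambda)}{1-y}\le\frac{y(1-u-y)}{1-y}
=1+u-(1-y)-\frac{u}{1-y}\le(1-\sqrt u)^2\le(1-\sqrt a)^2 .
$$

Every piece of a guest other than its first and last fills a whole room. Such a piece has $y=0$ and $\theta=x$. So the local deadlines of a guest $\tau_i$ sum to at most $\bigl(U_i+2(1-\sqrt a)^2\bigr)T_i\le T_i$.

**[Step 4: loss.]** The packing of the hosts and guests has loss $\sigma+|H|/\Lambda<2$.

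Pack each separator by Lemma 2, in non-decreasing order of periods. In this order $\kappa(T_i,T_{i+1})=T_{i+1}/T_i$, so each separator has loss less than $1+\ln\Lambda$. The total for one parity is less than $10+8\ln\Lambda$. ∎

**Remarks.** The three constructions run in polynomial time on rational input. Lemma 2 is used in two opposite directions. For harmonic periods, we place the longest period first and obtain RM priorities. For close but unrelated periods, we place the shortest period first and obtain the reverse of RM.

## 5 Applications for Sporadic Task Systems

### 5.1 Restricted Periods or Utilizations

**Theorem 1.** *An implicit-deadline sporadic task set $\tau$ has a packing on at most $M$ processors in each of the following cases:*

1. *The periods are harmonic and $U(\tau)\le M$.*
2. *$U(\tau)\le M-\ln(T_{\max}/T_{\min})$, where $T_{\max}$ and $T_{\min}$ are the largest and smallest periods.*
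3. *Every $U_i$ is at most $1/8$ and $U(\tau)\le M-2$.*

**Proof.** In case 1, apply Lemma 2 in non-increasing order of periods, so that every $\kappa(T_i,T_{i+1})$ is 1. In case 2, apply it in non-decreasing order, so that the sum telescopes to $\ln(T_{\max}/T_{\min})$. In case 3, apply Lemma 3. In each case the number of processors is an integer less than $M+1$. ∎

No scheduler can handle $U(\tau)>M$. Fixed-priority splitting is therefore optimal for harmonic periods.

### 5.2 Hyperbolic Bounds

We now round arbitrary periods to $L$ harmonic families. Choosing the best rounding gives a $k$-point condition in the sense of [4], with a coefficient $\beta$ that the designer controls through $L$.

**Theorem 2.** *Let $1\le L\le M$ be an integer, and let $\beta=2^{1/L}-1$. An implicit-deadline sporadic task set has a packing on at most $M$ processors if*

$$
\prod_{i=1}^n\left(1+\frac{\beta\,U_i}{M-L+1}\right)\le1+\beta. \tag{5}
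$$

**Proof.** Put $M'=M-L+1$ and $\rho=1+\beta$. Write $T_i=t_i\rho^{k_i}$ with $t_i\in[1,\rho)$ and an integer $k_i$. Index the tasks so that $t_1\le\dots\le t_n$, and define

$$
V_j=\sum_{i=1}^nt_iU_i+\beta\sum_{i<j}t_iU_i\qquad(1\le j\le n+1).
$$

We claim that $V_j\le M't_j$ for some $j\le n$. This is an instance of Lemma 1 of [4], and it also has a short direct proof. If the claim fails, then

$$
V_{j+1}=V_j+\beta t_jU_j<V_j\left(1+\frac{\beta U_j}{M'}\right)\qquad\text{for all } j\le n.
$$

Since $V_{n+1}=(1+\beta)V_1$, multiplying these inequalities contradicts (5).

Fix such a $j$. Shorten $T_i$ to $t_j\rho^{k_i}$ for $i\ge j$, and to $t_j\rho^{k_i-1}$ for $i<j$. The total utilization becomes $V_j/t_j\le M'$. A packing for the shortened periods is also a packing for the true ones.

Give a private processor to each task whose new utilization exceeds 1. There it meets its true deadline, and it uses less capacity than its new utilization.

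Classify the other tasks by the exponent of $\rho$ in their new period, modulo $L$. Since $\rho^L=2$, each class is harmonic and has loss less than 1 by Lemma 2. In total, fewer than $M'+L=M+1$ processors are used. ∎

For $L=1$, condition (5) reads $\prod_i(1+U_i/M)\le2$. This is the hyperbolic bound of [3] when $M=1$. By the arithmetic–geometric mean inequality, it accepts every task set within the bound $Mn(2^{1/n}-1)$ of [9].

**Corollary 1.** *A packing on at most $M$ processors exists if, for some integer $1\le L\le M$,*

$$
U(\tau)\le\frac{(M-L+1)\ln2}{L\,(2^{1/L}-1)}. \tag{6}
$$

*In particular, $U(\tau)\le M-\sqrt{2M\ln2}$ is sufficient.*

**Proof.** Condition (6) implies (5), since $1+z\le e^z$. Because $z/(e^z-1)\ge1-z/2$ for $z>0$, the right side of (6) is at least $M-(L-1)-M\ln2/(2L)$. Take $L=\bigl\lceil\sqrt{(M\ln2)/2}\,\bigr\rceil$. ∎

The choice $L=2$ already exceeds $M\ln2$ for every $M\ge6$. Table 1 gives further values.

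| $M$ | 8 | 16 | 32 | 64 | 256 | 1024 |
|---|---|---|---|---|---|---|
| $L$ | 2 | 2 | 3 | 5 | 9 | 19 |
| Bound (6) divided by $M$ | 73.2% | 78.4% | 83.3% | 87.4% | 93.1% | 96.4% |

*Table 1: Guaranteed utilization for arbitrary periods and task utilizations, rounded down.*

### 5.3 General Task Systems

Define

$$
\lambda(M)=4+\bigl(20+16\ln(8M)\bigr)\bigl(3+\lceil\log_2\log_2(8M)\rceil\bigr)=O(\log M\log\log M).
$$

**Theorem 3.** *Every implicit-deadline sporadic task set with $U(\tau)\le M-\lambda(M)$ has a packing on at most $M$ processors. For rational task parameters, it can be computed in polynomial time.*

**Proof.** Put $\Lambda=8M$. Fewer than $\Lambda$ tasks have utilization above $1/8$.

Pack the tasks with $U_i\le1/8$ by Lemma 3, with loss less than 3. Give each task with $U_i>1-1/\Lambda$ a private processor, with total loss less than 1.

For the remaining tasks, use the thresholds

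$$
a_0=\tfrac18,\qquad a_1=\tfrac4{25},\qquad a_2=\tfrac14,\qquad a_{3+j}=1-2^{-2^j}\quad(j\ge0).
$$

We check that $a_{j+1}\le1-2(1-\sqrt{a_j})^2$ for all $j$. For $j=0,1,2$, the right side is $0.164\ldots$, $0.28$ and $0.5$, respectively. For $j\ge3$, we have $a_j\ge1/2$, and so

$$
2(1-\sqrt{a_j})^2=\frac{2(1-a_j)^2}{(1+\sqrt{a_j})^2}\le(1-a_j)^2=1-a_{j+1}.
$$

Let $J=3+\lceil\log_2\log_2\Lambda\rceil$. Then $a_J\ge1-1/\Lambda$. So every remaining task has its utilization in one of the $J$ intervals $(a_j,a_{j+1}]$ with $0\le j<J$.

Lemma 4 packs each of these classes with loss less than $20+16\ln\Lambda$. The total loss is less than $\lambda(M)$. ∎

## 6 Limits of Task Splitting

Theorem 1 might suggest that a constant loss is always possible. We now show that it is not, even with dynamic priorities. The construction needs many periods, none of which is close to a multiple of another. The following lemma is proved in Appendix A.

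**Lemma 5.** *For every integer $R\ge2$, there are a finite set $A\subset[1,R]$ of rationals with $1\in A$, and numbers $\varepsilon,\eta\in(0,1)$, with the following properties. For all distinct $T,P\in A$,*

$$
(\lceil T/P\rceil-1)P\le T-\eta\qquad\text{and}\qquad\kappa(T,P)\ge1+\varepsilon. \tag{7}
$$

*Moreover, $\varepsilon|A|>\frac12\ln R$ and $|A|\,\lceil R/\eta\rceil\le(16R)^{2R+1}$.*

**Theorem 4.** *For all sufficiently large $M$, there is an implicit-deadline sporadic task set with $U(\tau)\le M-\frac1{25}\ln\ln M$ that has the following property. For every splitting on $M$ processors in the sense of Definition 1, there is an arrival pattern in which no schedule respecting the splitting meets all deadlines.*

**Proof.** Take $R=\lfloor\sqrt{\ln M}\rfloor$, so that $(16R)^{2R+2}\le M$ for large $M$. Let $A,\varepsilon,\eta$ be as in Lemma 5. Put $q=\lceil R/\eta\rceil$ and $g=1/(2q)$, so that $2gR\le\eta$.

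**[Step 1: the task set.]** For each $T\in A$, create $q$ tasks with period $T$ and utilization $1-g$. Their total utilization is $q-1/2$ for each period, and at most $M/(16R)$ over all periods. Add tasks with $C_i=T_i=1$ until

$$
M-\tfrac1{12}\ln R\le U(\tau)<M-\tfrac1{12}\ln R+1. \tag{8}
$$

For large $M$, the right side is at most $M-\frac1{25}\ln\ln M$.

Every task has $T_i-C_i\le gR$. For each $T\in A$, the total utilization $U_T$ of the tasks with period $T$ is an integer plus $1/2$.

Suppose that some splitting allows all deadlines to be met in every arrival pattern.

**[Step 2: one processor.]** Fix a non-empty processor. Let its pieces have budgets $c_1\ge c_2\ge\cdots$ and periods $T_1,T_2,\dots$. We say that the period $T_1$ *owns* this processor. Pieces with any other period are *foreign*.

Let every job need its full execution time. Consider a job released at time $r$, and suppose that the pieces preceding its piece $j$ have total budget $o$. Piece $j$ cannot start before $r+o$. To leave time for the later pieces, it must finish by $r+o+c_j+(T_j-C_j)$, where $C_j$ is the execution time of the whole task. This interval has length at most $\min\{c_j+gR,\,T_j\}$.

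The pieces on the processor belong to different tasks. We can therefore choose the first releases so that all these intervals start at the same time, which we call 0. Let later jobs arrive periodically.

All first instances must run in $[0,c_1+gR]$, so $\sum_{j>1}c_j\le gR$. Hence, for $j>1$, the interval of each instance has length at most $2gR\le\eta$.

The first inequality in (7) also holds when $P=T$. It shows that, for $j>1$, the first $\lceil T_1/T_j\rceil$ instances of piece $j$ must run in $[0,T_1]$. The first instance of piece 1 must run there too. Dividing this demand by $T_1$ gives

$$
1\ge\sum_j\kappa(T_1,T_j)\frac{c_j}{T_j}\ge\sum_j\frac{c_j}{T_j}+\varepsilon\sum_{j\text{ foreign}}\frac{c_j}{T_j}. \tag{9}
$$

**[Step 3: counting.]** Let $I=M-U(\tau)$ be the total unused capacity, and let $\Phi$ be the total share of all foreign pieces. Summing (9) over the processors gives $I\ge\varepsilon\Phi$.

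For $T\in A$, let $m_T$ be the number of processors that $T$ owns. Let $I_T$ be their unused capacity and $\Phi_T^{\rm in}$ their foreign share. Let $\Phi_T^{\rm out}$ be the total share of period $T$ on all other processors. Then

$$
m_T-U_T=I_T+\Phi_T^{\rm in}-\Phi_T^{\rm out}.
$$

Since $m_T$ is an integer, the left side has absolute value at least $1/2$. Summing over $T\in A$ gives

$$
\frac{|A|}2\le I+2\Phi\le\frac{3I}{\varepsilon}.
$$

Thus $I\ge\varepsilon|A|/6>\frac1{12}\ln R$, which contradicts (8). ∎

## 7 Application for DAG Task Systems

An implicit-deadline sporadic DAG task has total work $C_i$ and critical-path length $\Psi_i$. Its utilization may exceed 1. We use the known reduction from DAG tasks to dedicated processors and sequential reservations [20, 21]. The nodes of a job may move freely among the processors supplied to it. Let $\lambda^*(M)=\min\{\lambda(M),\sqrt{2M\ln2}\}$.

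**Corollary 2.** *Suppose that $\Psi_i\le\gamma T_i$ for every task, where $0<\gamma<1$. If*

$$
U(\tau)\le(1-\gamma)\bigl(M-\lambda^*(M)\bigr),
$$

*then the DAG task set is schedulable on $M$ processors by dedicated processors and one server per task, with the servers scheduled by fixed-priority splitting.*

**Proof.** Give $\tau_i$ exactly $k_i=\lfloor(C_i-\Psi_i)/(T_i-\Psi_i)\rfloor$ dedicated processors. Also give it a sporadic server with period $T_i$ and budget

$$
E_i=C_i-k_i(T_i-\Psi_i)\in[\Psi_i,T_i).
$$

The server is released with each job and consumes its budget even when it has nothing to run. Ready nodes are dispatched in a work-conserving way.

Since $k_i\le U_i/(1-\gamma)$, we have

$$
k_i+\frac{E_i}{T_i}=U_i+\frac{k_i\Psi_i}{T_i}\le\frac{U_i}{1-\gamma}.
$$

The function $\lambda^*$ is non-decreasing. So Theorem 3 or Corollary 1 packs the servers on the remaining $M-\sum_ik_i$ processors. Each job is then supplied with $k_iT_i+E_i$ units of processor time by its deadline.

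Suppose that a job is unfinished at its deadline, and take the first such job of its task. Whenever a supplied processor is idle, all ready nodes run, so the remaining critical path shrinks. This lasts at most $\Psi_i$ time units in total, and at most $k_i$ supplied processors are idle at such times. The completed work is thus at least $k_iT_i+E_i-k_i\Psi_i=C_i$, a contradiction. ∎

The factor $1-\gamma$ is optimal for any scheduler. Consider a chain of length almost $\gamma T$, followed by many short parallel nodes. For any utilization above $(1-\gamma)M+\gamma$, this task is infeasible once the parallel nodes are short enough.

## 8 Conclusion

For implicit-deadline sporadic tasks, the Liu and Layland loss need not be paid on every processor. With at most $M-1$ cuts, fixed priorities use all but $O(\log M\log\log M)$ processors' worth of capacity, and all of it when the periods are harmonic. Static splitting without repeated visits must lose $\Omega(\log\log M)$ in the worst case, even with an ideal run-time scheduler.

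The exact order of the loss remains open. Our lower bound uses task utilizations that tend to 1, while our constant upper bound assumes utilizations of at most $1/8$. We leave open whether the loss is constant whenever task utilizations are bounded away from 1.

## Appendix A: Proof of Lemma 5

We use Dirichlet's simultaneous approximation theorem [22]. For reals $\xi_1,\dots,\xi_d$ and an integer $B\ge1$, there is an integer $1\le Q\le B^d$ such that each $Q\xi_j$ is within $1/B$ of an integer.

Apply it to $\ln2,\dots,\ln R$ with $B=16R$. Put $\delta=1/B$ and $\nu=Q-4\delta$, so that $7/8\le\nu\le(16R)^{R-1}$. For $2\le k\le R$, we have $2\delta\le4\delta\ln k\le1/4$. Hence

$$
\nu\ln k\in\mathbb Z+[-\tfrac12,-\delta]. \tag{10}
$$

Define

$$
A=\{e^{j/\nu}:j\in\mathbb Z,\ 0\le j\le\nu\ln R\},\qquad\varepsilon=\frac1{2\nu},\qquad\eta=\frac\delta\nu .
$$

Let $T,P\in A$ be distinct, and let $1\le k\le R$. For $k=1$, the number $\nu\ln(kP/T)$ is a non-zero integer. For $k\ge2$, it lies in $\mathbb Z+[-\frac12,-\delta]$ by (10). In both cases it avoids the interval $(-\delta,\frac12)$. Therefore either

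$$
kP\ge Te^{1/(2\nu)}>(1+\varepsilon)T\qquad\text{or}\qquad T-kP\ge kP\,(e^{\delta/\nu}-1)>\eta .
$$

Taking $k=\lceil T/P\rceil\le R$ gives the second inequality in (7). Taking $k=\lceil T/P\rceil-1$ gives the first. If that value of $k$ is 0, the first inequality holds because $\eta<1\le T$.

All these inequalities are strict, and no ratio of distinct elements is an integer. So (7) still holds when each element other than 1 is rounded down to a sufficiently close rational.

Finally, $|A|>\nu\ln R$ gives $\varepsilon|A|>\frac12\ln R$. We also have

$$
|A|\le\nu\ln R+1\le(16R)^R\qquad\text{and}\qquad\lceil R/\eta\rceil\le16R^2\nu+1\le(16R)^{R+1}.
$$

Multiplying these two bounds completes the proof. ∎
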